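\documentclass[10pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Rank}{L^{\mathrm{rnk}}}
\newcommand{\rt}{\tilde r}
\newcommand{\ch}{\hat c}
\newcommand{\Ot}{\tilde{\mathcal O}}
\newcommand{\Opt}{Top-\textit{k}Split}
\newcommand{\Ada}{Top-\textit{k}AdaSplit}

\title{Minimax Online Boosting for Multilabel Ranking with Top-$k$ Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We determine the rank loss that online boosting can achieve when only the top $k$ of $m$ ranked labels are annotated. Given $N$ weak learners with edge $\gamma$ and excess loss $S$, our booster's loss over $T$ rounds is
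\[
\mathcal O\Big(m^2e^{-\Omega(N\gamma^2/(\gamma+1/m))}\,T+(m-k-1)_+^{3/2}\sqrt{ST/\gamma}+\frac{m^2S}{k\gamma}\Big)
\]
for every $1\le k\le m$. For $\gamma\le 1/(3m)$ and $S$ not too small, we prove that all three terms are necessary, up to universal constants in front and in the exponent. This improves the bound of \citet{raman} in the number of weak learners and in sample complexity, and it extends boosting to top-$1$ feedback. A second booster has no parameters, allows unknown and unequal edges, and attains the same rate for $2\le k\le m/2$. Both let a random half of the weak learners vote and train the other half on the observed errors of that vote.
\end{abstract}

\section{INTRODUCTION}

Boosting builds an accurate predictor from learners that are slightly better than chance. Its theory asks how many such learners, and how many examples, a given accuracy requires. For online binary classification, \citet{bkl} answered both questions up to logarithmic factors. \citet{jung} did so for multilabel ranking with a constant number of labels. Both works assume that the truth is revealed in full after each prediction. A user who is shown a long ranking, however, usually reacts only to its first few entries. This is the \emph{top-$k$ feedback} model of \citet{chaudhuri}.

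The closest work to ours is that of \citet{raman}, who brought online boosting to this model, building on the bandit multiclass boosters of \citet{zhang}. For $k\ge2$ and an exploration rate $\rho$, their algorithm Top-$k$BBM has rank loss at most
\begin{equation}\label{eq:old}
\frac{m^2}{4}(N+1)e^{-\gamma^2N/2}\,T+\rho m^2T+\Ot\Big(\frac{m^2N^2\sqrt T}{\rho}\Big).
\end{equation}
We know of no later improvement, and of no lower bound for boosting that reflects the restricted feedback. Subsequent work on online boosting treats other problems, such as regression with bandit feedback \citep{brukhim} and binary forecasting with a stronger oracle \citep{noarov}. \citet{raman} also leave two questions. Can losses that decompose over single labels replace their pairwise ones? Can an adaptive booster be optimal?

We give matching upper and lower bounds for every $k$ and address both questions. Our first booster charges labels one at a time, so it works even for $k=1$, where no pair of labels is ever observed. Its excess loss does not grow with $N$, and the $\sqrt T$ term disappears exactly when $k\ge m-1$. Under the conditions of our lower bound, an average rank loss of $\epsilon m^2$ requires and is achieved by
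\begin{equation}\label{eq:complexity}
N=\Theta\Big(\frac{\log(1/\epsilon)}{m\gamma^2}\Big),\qquad
T=\Theta\Big(\frac S\gamma\Big(\frac1{k\epsilon}+\frac{(m-k-1)_+^3}{m^4\epsilon^2}\Big)\Big).
\end{equation}
This saves a factor of order at least $m$ in the number of weak learners compared with \eqref{eq:old}. Our second booster achieves \eqref{eq:complexity} for $2\le k\le m/2$ without knowing $\gamma$, $S$ or $T$.

In place of potential functions, we split the weak learners at random in every round. One half votes, and the other half is trained on the errors of the vote. The halves are statistically alike, so an error of the first is very likely to count against the second. The weak learning condition limits how often that can happen.

Several ingredients are borrowed. Comparing two halves through random swaps is the symmetrization of \citet{vc}, which we use with a variance offset as in \citet{liang}. Computing updates from a random part of an ensemble appears in batch boosting with dropout \citep{dart}. Our first booster's costs resemble the structured perceptron update \citep{collins}, and control of rank loss by single-label losses was studied by \citet{dembczynski}. The balance between exploration and discovered errors follows apple tasting \citep{helmbold}, in both the upper and the lower bounds.

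\section{PRELIMINARIES}

There are $m\ge2$ labels, forming the set $[m]$, and $1\le k\le m$. We put
\[
d=m-k,\qquad D=d^2(d-1),
\]
so that $D$ is within a factor $4$ of $(m-k-1)_+^3$. We write $e_l$ for a standard basis vector, $\one_A$ for the indicator vector of $A\subseteq[m]$, and $v(A)=\sum_{l\in A}v[l]$. We also use
\[
\phi(A)=\frac{|A|\,(m-|A|)}{m},\qquad\text{which satisfies}\qquad \phi(A)=\phi(A^c)\ge\tfrac12\min\{|A|,|A^c|\}.
\]
The rank loss of a score vector $s$ on a relevant set $R$ is $\Rank(s,R)=\sum_{a\in R}\sum_{b\notin R}\I(s[a]\le s[b])$. For a ranking, it counts the pairs in which an irrelevant label precedes a relevant one. It never exceeds $m^2/4$.

\subsection{Problem Setting}\label{sec:setting}

Each round $t=1,\dots,T$ has four steps.
\begin{enumerate}
\item An adversary, who may adapt to the past, picks $(x_t,R_t)$. The booster forwards $x_t$ to the weak learners and makes no other use of it. Learner $i\in[N]$ returns a distribution $h^i_t$ on $[m]$.
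\item The booster may toss fresh \emph{preliminary coins}.
\item The booster draws a ranking $\rt_t$ and suffers $\Rank(\rt_t,R_t)$. It is told only which of the first $k$ labels of $\rt_t$ lie in $R_t$. We call these $k$ labels \emph{observed}.
\item The booster sends each learner $i$ a cost vector $\ch^i_t\in[-\frac12,\frac12]^m$.
\end{enumerate}
The \emph{mean cost vector} $c^i_t$ is the expectation of $\ch^i_t$ given everything through step 2, including $R_t$.

\subsection{Splitting the Weak Learners}\label{sec:split}

We assume $N=2n$, discarding one learner if necessary, and pair learner $2s-1$ with learner $2s$. In each round, one fair preliminary coin per pair makes one member a \emph{voter} and the other a \emph{trainee}. Let $V_t$ be the sum of the voters' predictions and $W_t$ the sum of the trainees' predictions.

We need one property of the split. Fix $y^1,\dots,y^N\in[0,1]$, and let $v$ and $w$ be their totals over voters and trainees. Then $v+w$ is not random, and $v-w$ is a sum of the numbers $y^{2s-1}-y^{2s}$ with independent uniform signs. Hence, for all real $\lambda$,
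\begin{equation}\label{eq:split}
\E e^{\lambda(v-w)}\le e^{\lambda^2\sigma^2/2},\qquad\text{where}\quad \sigma^2=\sum_{s=1}^n(y^{2s-1}-y^{2s})^2\le v+w .
\end{equation}

\section{ALGORITHMS}

We describe the common structure of the two boosters and then treat each in turn. All proofs are in Appendix~\ref{app}.

\subsection{Algorithm Template}

Algorithm~\ref{alg:template} leaves open the distribution of the ranking and the choice of the cost vector. Neither will depend on the trainees' current predictions.

\begin{algorithm}[ht]
\caption{Split Boosting Template}\label{alg:template}
\begin{algorithmic}[1]
\FOR{$t=1,\dots,T$}
\STATE Forward $x_t$ and collect $h^1_t,\dots,h^N_t$
\STATE Split the learners as in Section~\ref{sec:split} and compute $V_t$
\STATE Draw $\rt_t$ using $V_t$, and observe the relevance of its first $k$ labels
\STATE Form one cost vector $\ch_t$ from the observed errors of the vote
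\STATE Send $\ch_t$ to every trainee and the zero vector to every voter
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{An Optimal Algorithm}

Like Top-$k$BBM, our first booster, \Opt, takes an edge $\gamma\in(0,1]$ and an exploration rate $\rho$ as input.

\subsubsection{Ranking Weak Learning Condition}

The baseline predictor and the feasible cost vectors for a relevant set $R$ are
\[
u^\gamma_R[l]=\frac{1-|R|\gamma}{m}+\gamma\,\I(l\in R),\qquad
\mathcal C(R)=\big\{c\in[-\tfrac12,\tfrac12]^m: c[a]\le c[b]\text{ for all }a\in R,\ b\notin R\big\}.
\]
As in earlier work, $u^\gamma_{R_t}$ is assumed to be a distribution. Adding a constant to all entries of $c$ does not change $c\cdot(h-u^\gamma_R)$. Up to such a shift, $\mathcal C(R)$ is the set of weighted cost vectors of \citet{jung}.

\begin{definition}[WLC]\label{def:wlc}
A learner whose mean cost vectors $c_t$ are feasible satisfies $\mathrm{WLC}(\gamma,\delta,S)$ if, for each $T$, with probability at least $1-\delta$,
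\[
\sum_{t=1}^Tc_t\cdot(h_t-u^\gamma_{R_t})\le S .
\]
It satisfies $\mathrm{WLC}(\gamma,S)$ \emph{in expectation} if the mean of the left side is at most $S$. Here $S>0$.
\end{definition}

The first condition is the Top-$k$WLC of \citet{raman} with noise bound $b=1$. Each summand is at most $1$, so it implies the second with $S+\delta T$ in place of $S$. Our boosters send vectors $\ch^i_t$ that are themselves feasible. For them, the second condition follows in the same way from the \emph{full information} condition of \citet{jung}, applied to the vectors actually sent. Our bounds in expectation therefore do not need weak learners that tolerate noise.

All our bounds involve the exponent
\[
\kappa=\frac{N\gamma^2}{640\,(\gamma+1/m)}=\frac{\gamma n}{320\beta},\qquad\text{where}\quad\beta=1+\frac1{m\gamma}.
\]

\subsubsection{\Opt\ Details}

Fix $0<\rho\le k/(2m)$ and drop the index $t$. The booster first guesses the relevant set:
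\begin{equation}\label{eq:decode}
P\in\arg\max_{A\subseteq[m]}\Big\{V(A)-\frac{n|A|}m-\frac{\gamma n}2\phi(A)\Big\}.
\end{equation}
Equivalently, $P$ minimizes $\|V-nu^\gamma_P\|_2$. The best set of each size consists of the labels with the most votes, so one sort finds $P$. Let
\[
p=|P|,\qquad g=m-p,\qquad \omega=\frac{(g-1)_+}{m},\qquad \bar\jmath=\max\{k-p,\ \rho\omega g\}.
\]
The booster rounds $\bar\jmath$ at random to $j\in\{\lfloor\bar\jmath\rfloor,\lceil\bar\jmath\rceil\}$ with mean $\bar\jmath$. Its ranking consists of four blocks, in this order: $k-j$ uniformly chosen labels of $P$, then $j$ uniformly chosen labels of $P^c$, then the rest of $P$, then the rest of $P^c$.

A label of $P$ is observed with probability $\pi_+=(k-\bar\jmath)/p$, and a label of $P^c$ with probability $\pi_-=\bar\jmath/g$. The trainees receive
\begin{equation}\label{eq:cost}
\ch[l]=\begin{cases}
\rho/(2\pi_+)&\text{if $l$ is observed and }l\in P\setminus R,\\
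-\rho\omega/(2\pi_-)&\text{if $l$ is observed and }l\in R\setminus P,\\
0&\text{otherwise.}
\end{cases}
\end{equation}
Lemma~\ref{lem:explore} checks that the ranking is well defined and that $\ch\in\mathcal C(R)$. Each entry of $\ch$ uses the relevance of one label. The factor $\omega$ reflects that a missed label can be overtaken by only $g-1$ other labels of $P^c$. Apart from the weak learners, a round takes $\mathcal O(Nm+m\log m)$ time.

\subsubsection{\Opt\ Loss Bound}

If $P$ is wrong, then \eqref{eq:decode} forces the voters to exceed the baseline on certain sets of labels. These sets depend on the split. The next proposition transfers such an excess to the trainees for all $2^m$ sets at once, without requiring $\kappa$ to grow with $m$.

\begin{proposition}\label{prop:transfer}
Fix $R$ and $h^1,\dots,h^N$, and put $X=V-nu^\gamma_R$ and $X'=W-nu^\gamma_R$. Let $\zeta$ be the least nonnegative number such that, for every $A\subseteq[m]$,
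\[
X(A)\ge\frac{\gamma n}2\phi(A)\quad\Longrightarrow\quad X'(A)\ge\frac{\gamma n}4\big(\phi(A)-\zeta\big).
\]
Then, over the random split, $\E e^{2\kappa\zeta}\le\exp(2me^{-\kappa})$.
\end{proposition}

This leads to our main result.

\begin{theorem}[\Opt, Rank Loss Bound]\label{thm:main}
Let $1\le k\le m$ and $0<\rho\le k/(2m)$. If every weak learner satisfies $\mathrm{WLC}(\gamma,\delta,S)$, then for any $T$, with probability at least $1-(N+2)\delta$,
\[
\sum_{t=1}^T\Rank(\rt_t,R_t)\le4m^2e^{-\kappa}T+\frac{8\rho D}{m}T+\frac{32mS}{\rho\gamma}+3m\log\frac1\delta .
\]
If every learner satisfies $\mathrm{WLC}(\gamma,S)$ in expectation, the expected loss obeys the same bound without the last term.
\end{theorem}

Substituting $\rho=\min\{k/(2m),\,2m\sqrt{S/(\gamma DT)}\}$, or $\rho=k/(2m)$ when $D=0$, gives the following.

\begin{corollary}[\Opt, Tuned Bound]\label{cor:main}
With this $\rho$, the first three terms in Theorem~\ref{thm:main} sum to at most
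\[
4m^2e^{-\kappa}T+32\sqrt{\frac{DST}{\gamma}}+\frac{64m^2S}{k\gamma}.
\]
\end{corollary}

We compare this with \eqref{eq:old}, where the excess loss for costs of unit size is hidden in $\Ot$. After tuning, the last two terms of \eqref{eq:old} are $\Ot(m^2NT^{3/4})$. An intermediate inequality in its proof gives the better value $\Ot(m^2N\sqrt T)$. For $k\ge3$, the single-swap scheme in the same paper lowers the leading factor to $m^{3/2}N$. Corollary~\ref{cor:main} improves on even this form. It replaces $m^{3/2}$ by $\sqrt D$, and it replaces $N$ by $\gamma^{-1/2}$, whereas \eqref{eq:old} is vacuous unless $N>\gamma^{-2}$.

In the first term, the factor $N+1$ is gone and the exponent gains a factor of order $\min\{m,1/\gamma\}$. We have not optimized its constant, and numerically $\kappa$ exceeds $\gamma^2N/2$ only when $\gamma+1/m<1/320$.

\begin{remark}
\citet{raman} also bound general losses $L(s,R)=\sum_{a\in R,b\notin R}f(s[a],s[b])$ of the score vector before exploration. Suppose that $0\le f\le z$ on $[0,N]^2$ and that $f$ is nonincreasing in its first argument and nondecreasing in its second. Each pair that $N\one_P$ orders correctly costs $f(N,0)$, the least possible value. So
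\[
L(N\one_P,R)\le\min_{s\in[0,N]^m}L(s,R)+z\Rank(\one_P,R).
\]
Our proof bounds $\sum_t\Rank(\one_{P_t},R_t)$ by the expression in Theorem~\ref{thm:main} without its second term. It therefore covers these losses too, with no need for convexity or uncrossability.
\end{remark}

\subsection{An Adaptive Algorithm}

Tuning \Opt\ requires $\gamma$, $S$ and $T$, and its analysis gives all learners the same edge. For $k\ge2$, our second booster, \Ada, removes these requirements.

\subsubsection{\Ada\ Details}

The booster keeps a count of discovered errors, starting from $M_0=1$. In round $t$ it sorts the labels by $V_t$ and sets
\[
\rho_t=\min\Big\{1,\ m\sqrt{\frac{M_{t-1}}{kdt}}\Big\}\qquad(\rho_t=1\text{ if }d=0).
\]
With probability $1-\rho_t$ it plays the sorted ranking and sets $K_t=\emptyset$. Otherwise it draws a uniform set $K_t$ of $k$ labels and moves it to the top, keeping the sorted order within $K_t$ and within $K_t^c$. Define
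\[
E_t=\{(a,b)\in R_t\times R_t^c:V_t[a]\le V_t[b]\},\qquad E'_t=E_t\cap(K_t\times K_t),\qquad \chi_b=\I\big(V_t[b]>2n/m\big).
\]
The feedback determines $E'_t$, and the booster uses
\[
\ch_t=\frac1{4k}\sum_{(a,b)\in E'_t}\big((1+\chi_b)e_b-e_a\big),\qquad M_t=M_{t-1}+\frac{|E'_t|}{k^2}.
\]
Every label lies in fewer than $k$ pairs of $E'_t$, so $\ch_t\in\mathcal C(R_t)$. The extra charge $\chi_b$ compensates for the larger fluctuations of labels that receive many votes.

\subsubsection{\Ada\ Loss Bound}

\begin{theorem}[\Ada, Rank Loss Bound]\label{thm:ada}
Let $2\le k\le m$. Suppose that learner $i$ satisfies $\mathrm{WLC}(\gamma_i,S_i)$ in expectation, with $\gamma_i\in[0,1]$. Let $\gamma>0$ and $S$ be the averages of the $\gamma_i$ and of the $S_i$, and define $\kappa$ from this $\gamma$. Then for every $T$,
\[
\E\sum_{t=1}^T\Rank(\rt_t,R_t)\le18m^2e^{-\kappa}T+8m\sqrt{d\Big(k+\frac{16S}\gamma\Big)T}+\frac{32m^2S}{k\gamma}.
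\]
\end{theorem}

If $2\le k\le m/2$, then $m\sqrt d=\mathcal O(\sqrt D)$. The bound then has the order of Corollary~\ref{cor:main} as soon as $S\ge k\gamma$. It also has this order when $k=m$.

The adaptive bound of \citet{raman} is stated for empirical edges, without a weak learning condition, and needs a tuned exploration rate. Its leading term $2m^2T/\sum_i|\gamma_i|$ decays only polynomially in $N$. For $1/\gamma\ll N\ll1/(m\gamma^2)$, that term would fall below the lower bound of the next section. Its derivation, however, uses $\sum_ja_je^{-\alpha b_j}\le e^{-\alpha\sum_ja_jb_j}$ for a probability vector $a$, which is Jensen's inequality reversed. We make no use of that bound.

\section{LOWER BOUNDS}

A lower bound must specify how the booster may use its weak learners.

\begin{definition}[Admissibility]
A booster following Section~\ref{sec:setting} is \emph{admissible} if, for every past, all predictions, all preliminary coins and every $R_t\subseteq[m]$, each $c^i_t$ lies in $\mathcal C(R_t)$ and does not change when $h^i_t$ alone is changed.
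\end{definition}

The first requirement is the premise of Definition~\ref{def:wlc}. The second says that a randomized learner is not graded on costs chosen in response to its own draw. It is needed only for the term involving $N$ below. Both of our boosters are admissible, and so is Top-$k$BBM once its costs are rescaled. An admissible booster may know all the parameters and need not predict by voting.

\begin{theorem}[Rank Loss Lower Bound]\label{thm:lower}
There is a universal $c_0>0$ with the following property. Let $1\le k\le m$, $0<\gamma\le1/(3m)$, $\delta\in(0,1)$ and $S\ge6\log(e/\delta)/(m\gamma)$. For all $N$ and $T$ and every admissible booster, there are an adversary and weak learners, satisfying both conditions of Definition~\ref{def:wlc}, such that
\[
\E\sum_{t=1}^T\Rank(\rt_t,R_t)\ge c_0\min\Big\{m^2T,\ \ m^2e^{-4Nm\gamma^2}T+\sqrt{\frac{DST}\gamma}+\frac{m^2S}{k\gamma}\Big\}.
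\]
\end{theorem}

If all relevant sets may occur, then $u^\gamma_R$ is always a distribution only for $\gamma\le1/(m-1)$. The restriction on $\gamma$ thus covers that range up to a constant factor. The lower bounds of \citet{bkl} and \citet{jung} have similar conditions on $S$. Our constructions for the first and last terms refine theirs.

In this range $\kappa=\Theta(Nm\gamma^2)$ and $S\ge k\gamma$. Comparing Theorem~\ref{thm:lower} with Corollary~\ref{cor:main} term by term proves \eqref{eq:complexity} for all $\epsilon$ below a universal constant. Theorem~\ref{thm:ada} attains it without tuning for $2\le k\le m/2$.

Equation \eqref{eq:complexity} also measures the value of feedback. For $m\ge3$ and $k\le m/2$, the sample complexity is of order $\frac S\gamma(\frac1{k\epsilon}+\frac1{m\epsilon^2})$. Once $k\ge\epsilon m$, annotating as many as half of the labels saves only a constant factor.

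\section{CONCLUSION}

We found the optimal number of weak learners and the optimal sample complexity, up to universal constants, for boosting the rank loss under top-$k$ feedback. One annotated label per round is enough for an asymptotic loss that decays exponentially in $N$. Three questions remain. The constants in our two exponents are far apart. We have no matching lower bound for edges much larger than $1/m$, which are possible when relevant sets are small. Finally, we do not know a parameter-free optimal booster for $k=1$ or for $0<m-k=o(m)$.

\appendix
\section{DETAILED PROOFS}\label{app}

We use the following fact several times. If each $Y_t$ satisfies $\E[e^{Y_t}\mid\text{rounds before }t]\le1$, then $\E e^{\sum_tY_t}\le1$. By the inequalities of Jensen and Markov,
\begin{equation}\label{eq:mart}
\E\sum_{t=1}^TY_t\le0\qquad\text{and}\qquad\Pr\Big[\sum_{t=1}^TY_t>\log\frac1\delta\Big]\le\delta .
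\end{equation}

\subsection{Proof of Proposition~\ref{prop:transfer}}

\begin{proof}
Write $u=u^\gamma_R$. For $A\subseteq[m]$, put
\[
\tau_A=\frac{\gamma n}4\phi(A),\qquad\Delta_A=X(A)-X'(A)=V(A)-W(A),\qquad\sigma_A^2=\sum_{s=1}^n\big(h^{2s-1}(A)-h^{2s}(A)\big)^2 .
\]
Call $A$ \emph{bad} if $X(A)\ge2\tau_A$ and $X'(A)<\tau_A$. The sets $\emptyset$ and $[m]$ are never bad. If no set is bad, then $\zeta=0$. Otherwise $\gamma n\zeta/4$ is the largest value of $\tau_A-X'(A)$ over bad sets.

Let $A$ be bad. Then $\Delta_A>\tau_A$ and $\tau_A-X'(A)\le\Delta_A-\tau_A$. The sum $X(A)+X'(A)$ equals both $\Delta_A+2X'(A)$ and $2X(A)-\Delta_A$, so
\[
|X(A)+X'(A)|\le\Delta_A+2\tau_A .
\]
Let $A^*$ be the smaller of $A$ and $A^c$. Complementing a set preserves $\sigma_A^2$ and negates $X(A)$ and $X'(A)$. Also $|A^*|\le2\phi(A)$, and each entry of $u$ is at most $\gamma\beta$. By \eqref{eq:split} and $\beta\ge1$,
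\[
\sigma_A^2\le V(A^*)+W(A^*)\le2nu(A^*)+|X(A)+X'(A)|\le16\beta\tau_A+\Delta_A+2\tau_A\le20\beta\Delta_A .
\]
Consequently every bad set satisfies
\[
\tau_A-X'(A)\le2\Delta_A-\frac{\sigma_A^2}{20\beta}-\tau_A .
\]
Take $\eta=1/(40\beta)$, so that $\eta\gamma n/4=2\kappa$. For each fixed $A$, \eqref{eq:split} with $\lambda=2\eta$ gives
\[
\E\exp\Big(2\eta\Delta_A-\frac{\eta\sigma_A^2}{20\beta}\Big)\le1 .
\]
We bound the maximum over bad sets by a sum over all sets and use $\eta\tau_A=2\kappa\phi(A)\ge\kappa|A^*|$. This yields
\[
\E e^{2\kappa\zeta}\le1+\sum_{A\ne\emptyset,[m]}e^{-\kappa|A^*|}\le1+2\big((1+e^{-\kappa})^m-1\big)\le(1+e^{-\kappa})^{2m}\le\exp(2me^{-\kappa}).\qedhere
\]
\end{proof}

\subsection{Proofs for the Optimal Algorithm}

The next two lemmas concern one round of \Opt. Let $F=P\setminus R$ be the set of false positives and $G=R\setminus P$ the set of missed labels.

\begin{lemma}\label{lem:decode}
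With $X=V-nu^\gamma_R$, we have $X(F)\ge\frac{\gamma n}2\phi(F)$ and $X(G^c)\ge\frac{\gamma n}2\phi(G^c)$. Moreover,
\[
\Rank(\one_P,R)\le2m\big(\phi(F)+\omega\phi(G)\big).
\]
\end{lemma}

\begin{proof}
Let $x=|F|$ and $y=|G|$, so that $|R|=p-x+y$. Comparing $P$ with $P\setminus F$ and with $P\cup G$ in \eqref{eq:decode} gives
\[
V(F)-\frac{nx}m\ge\frac{\gamma n}{2m}\,x(m-2p+x),\qquad V(G)-\frac{ny}m\le\frac{\gamma n}{2m}\,y(m-2p-y).
\]
We have $u^\gamma_R(F)=\frac xm(1-\gamma|R|)$ and $u^\gamma_R(G)=\frac ym(1+\gamma(m-|R|))$. Therefore
\[
X(F)\ge\frac{\gamma n}{2m}\,x(m-x+2y),\qquad X(G^c)=-X(G)\ge\frac{\gamma n}{2m}\,y(m-y+2x),
\]
which proves the first two claims.

A pair $(a,b)\in R\times R^c$ is counted in $\Rank(\one_P,R)$ only if $b\in F$, or if $a\in G$ and $b\in P^c\setminus G$. There are $x|R|\le x(m-x)=m\phi(F)$ pairs of the first kind and $y(g-y)$ of the second. For $y\ge1$,
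\[
(g-1)(m-y)-(g-y)(m-1)=(y-1)(m-g)\ge0 .
\]
Hence $y(g-y)\le\frac{g-1}{m-1}\,m\phi(G)\le2m\omega\phi(G)$. For $y=0$ there are no pairs of the second kind.
\end{proof}

\begin{lemma}\label{lem:explore}
The ranking $\rt$ is well defined, $\ch\in\mathcal C(R)$, and the trainees' mean cost vector is $c=\frac\rho2(\one_F-\omega\one_G)$. Let $J=j\,\I(\bar\jmath>k-p)$. Then
\[
\Rank(\rt,R)\le\Rank(\one_P,R)+dJ\qquad\text{and}\qquad\E[e^J\mid P]\le\exp\big(8\rho d(d-1)/m\big).
\]
\end{lemma}

\begin{proof}
Since $\rho\le k/(2m)\le\frac12$, we have $\rho\omega g\le\frac12\min\{k,(g-1)_+\}$. Also $k-p\le\min\{k,g\}$. So $\bar\jmath$ lies between the integers $(k-p)_+$ and $\min\{k,g\}$. The same is then true of $j$, and the four blocks exist.

Suppose $p\ge1$. If $\bar\jmath=k-p$, then $\pi_+=1$. Otherwise $\bar\jmath\le k/2$ and $\pi_+\ge k/(2m)$. In both cases $\pi_+\ge\rho$. If $g\ge1$, then $\pi_-\ge\rho\omega$. The entries of \eqref{eq:cost} therefore lie in $[-\frac12,0]$ on $R$ and in $[0,\frac12]$ on $R^c$. Their means are as stated.

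A pair that is counted in $\Rank(\rt,R)$ but not in $\Rank(\one_P,R)$ has one label in the second block and one in the third. The third block has $p-k+j\le p-k+g=d$ labels, and it is empty if $\bar\jmath=k-p$. So there are at most $dJ$ such pairs.

Finally, $J=0$ unless $\bar\jmath=\rho\omega g>k-p$ and $g\ge2$. In that case $g-d=k-p<(g-1)/2$, so $g\le2d-2$ and
\[
\bar\jmath=\rho g(g-1)/m\le4\rho d(d-1)/m .
\]
As $j$ is $\lfloor\bar\jmath\rfloor$ plus a Bernoulli variable, $\E e^j\le\exp\big(\lfloor\bar\jmath\rfloor+(e-1)(\bar\jmath-\lfloor\bar\jmath\rfloor)\big)\le e^{2\bar\jmath}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
If $\kappa<1$, the first term already exceeds $m^2T/4$. So assume $\kappa\ge1$. Let
\[
\Xi_t=\sum_{i=1}^Nc^i_t\cdot(h^i_t-u^\gamma_{R_t}),
\]
and let $X'_t$ and $\zeta_t$ be the quantities of Proposition~\ref{prop:transfer} in round $t$. Only trainees contribute to $\Xi_t$. By Lemma~\ref{lem:explore} and $X'_t([m])=0$,
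\[
\Xi_t=\frac\rho2\big(X'_t(F_t)+\omega_tX'_t(G_t^c)\big).
\]
By Lemma~\ref{lem:decode}, the implication in Proposition~\ref{prop:transfer} applies to $F_t$ and to $G_t^c$. Since $\omega_t\le1$,
\[
\Xi_t\ge\frac{\rho\gamma n}8\big(\phi(F_t)+\omega_t\phi(G_t)-2\zeta_t\big)\ge\frac{\rho\gamma n}8\Big(\frac{\Rank(\one_{P_t},R_t)}{2m}-2\zeta_t\Big).
\]
Rearranging and using Lemma~\ref{lem:explore}, we obtain for every outcome
\begin{equation}\label{eq:path}
\sum_t\Rank(\rt_t,R_t)\le\sum_t\Rank(\one_{P_t},R_t)+d\sum_tJ_t\le\frac{16m}{\rho\gamma n}\sum_t\Xi_t+4m\sum_t\zeta_t+d\sum_tJ_t .
\end{equation}

The weak learning conditions give $\sum_t\Xi_t\le2nS$ with probability at least $1-N\delta$. The split is drawn after $R_t$ and the predictions are fixed, so \eqref{eq:mart} applies to $Y_t=2\kappa\zeta_t-2me^{-\kappa}$. By Lemma~\ref{lem:explore}, it also applies to $Y_t=J_t-8\rho d(d-1)/m$. Thus each of the bounds
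\[
\sum_t\zeta_t\le me^{-\kappa}T+\frac12\log\frac1\delta,\qquad\sum_tJ_t\le\frac{8\rho d(d-1)}mT+\log\frac1\delta
\]
holds with probability at least $1-\delta$. Each also holds in expectation without the logarithm. Substituting into \eqref{eq:path} and using $d\le m$ proves both statements.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ada}}

We begin with a pairwise counterpart of Proposition~\ref{prop:transfer}.

\begin{lemma}\label{lem:pair}
Assume $\kappa\ge1$. Fix $R$, the predictions, and a pair $a\in R$, $b\notin R$. Let
\[
\Pi_{ab}=\sum_{\text{trainees }i}\big((1+\chi_b)e_b-e_a\big)\cdot(h^i-u^{\gamma_i}_R).
\]
Then, over the random split,
\[
\E\big[\I(V[a]\le V[b])\,\Pi_{ab}\big]\ge\frac{\gamma n}2\Pr\big[V[a]\le V[b]\big]-2\gamma ne^{-\kappa}.
\]
\end{lemma}

\begin{proof}
Let $\Gamma$ be the sum of the trainees' edges. Since $u^{\gamma_i}_R[a]-u^{\gamma_i}_R[b]=\gamma_i$ and $u^{\gamma_i}_R[b]\le1/m$,
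\[
\Pi_{ab}\ge\Gamma+U,\qquad\text{where}\quad U=W[b]-W[a]+\chi_b\big(W[b]-n/m\big).
\]
Use the notation of \eqref{eq:split} for the three arrays $(h^i[a])_i$, $(h^i[b])_i$ and $(\gamma_i)_i$. Let $x\ge0$ be the least number such that $(v-w)^2\le2x(v+w)$ for all three. A Chernoff bound and a union bound give $\Pr[x>y]\le6e^{-y}$.

The third array has $v+w=2\gamma n$ and $w=\Gamma$, so
\[
\Gamma\ge\gamma n-\sqrt{\gamma nx}\ge\tfrac78\gamma n-2x .
\]
For the first two, $(v-w)^2\le4xv+2x|v-w|$, which implies $|v-w|\le2x+2\sqrt{xv}$. Suppose $V[a]\le V[b]$. Then $W[b]-W[a]\ge-4x-4\sqrt{xV[b]}$. If $\chi_b=0$, then $V[b]\le2n/m$ and
\[
U\ge-4x-4\sqrt{2xn/m}\ge-4x-\frac{\gamma n}8-\frac{64x}{m\gamma}.
\]
If $\chi_b=1$, then $n/m<V[b]/2$ and
\[
U\ge\frac{V[b]}2-6\sqrt{xV[b]}-6x\ge-24x .
\]
In both cases $\Pi_{ab}\ge\frac34\gamma n-64\beta x\ge\frac{\gamma n}2-(64\beta x-\frac{\gamma n}4)_+$. Integrating the tail of $x$ finishes the proof:
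\[
\E\Big(64\beta x-\frac{\gamma n}4\Big)_+\le384\beta\,e^{-\gamma n/(256\beta)}\le\frac{384}{320}\cdot\frac{\gamma n}{\kappa}\,e^{-\kappa}\le2\gamma ne^{-\kappa}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ada}]
We may again assume $\kappa\ge1$. Put $z_t=|E'_t|/k^2\le\frac14$, $\mu=\E M_T$ and $B=16S/(k\gamma)$. A given pair lies in $K_t$ with probability $\rho_t\alpha k^2$, where
\[
\alpha=\frac{k-1}{km(m-1)}\in\Big[\frac1{2m^2},\frac1{m^2}\Big].
\]
Hence the mean of $z_t$, given everything through the split, is $\rho_t\alpha|E_t|$. For $d\ge1$, the definition of $\rho_t$ and Jensen's inequality give
\begin{equation}\label{eq:rho}
\E\sum_t\rho_t\le2m\sqrt{\frac{\mu T}{kd}} .
\end{equation}

We first bound the loss in terms of $\mu$. Moving $K_t$ to the top reverses at most $kd$ pairs, so the expected loss is at most $\E\sum_t(|E_t|+kd\rho_t)$. We have
\[
\E|E_t|\le2m^2\,\E\frac{z_t}{\rho_t},\qquad\frac1{\rho_t}\le1+\frac1m\sqrt{\frac{kdT}{M_{t-1}}},\qquad\frac{z_t}{\sqrt{M_{t-1}}}\le3\big(\sqrt{M_t}-\sqrt{M_{t-1}}\big),
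\]
where the last inequality uses $M_t\le\frac54M_{t-1}$. Summing over $t$ and adding the exploration term by \eqref{eq:rho} gives
\begin{equation}\label{eq:adaloss}
\E\sum_t\Rank(\rt_t,R_t)\le2m^2(\mu-1)+8m\sqrt{kd\mu T}.
\end{equation}
This also holds for $d=0$, where exploration reverses no pair.

Next we bound $\mu$. In round $t$,
\[
\sum_ic^i_t\cdot(h^i_t-u^{\gamma_i}_{R_t})=\frac{\rho_t\alpha k}4\sum_{(a,b)\in E_t}\Pi_{ab}.
\]
The rate $\rho_t$ is fixed before the split, and $R_t\times R_t^c$ has at most $m^2/4$ elements. By Lemma~\ref{lem:pair}, the expectation of this quantity is at least
\[
\frac{k\gamma n}8\,\E\big[\rho_t\alpha(|E_t|-m^2e^{-\kappa})\big]\ge\frac{k\gamma n}8\,\E\big[z_t-e^{-\kappa}\rho_t\big].
\]
The weak learning conditions bound the sum of these expectations by $2nS$. Therefore
\[
\mu-1\le B+e^{-\kappa}\,\E\sum_t\rho_t .
\]
In particular, $\mu-1\le B+e^{-\kappa}T$. For $d\ge1$, inserting \eqref{eq:rho} and solving the quadratic inequality also gives
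\[
\sqrt\mu\le\sqrt{1+B}+2me^{-\kappa}\sqrt{T/(kd)} .
\]
We use these two bounds in the first and second terms of \eqref{eq:adaloss}, respectively. The result is $18m^2e^{-\kappa}T+2m^2B+8m\sqrt{kd(1+B)T}$, which is the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Fix an admissible booster and one weak learner. In a given round, fix the past, the predictions and the preliminary coins. The law of the ranking then does not depend on the relevant set. Let $\pi_l$ be the probability that label $l$ is observed, so that $\sum_l\pi_l=k$. Let $c_R$ be the learner's mean cost vector when the relevant set is $R$.

If $R$ and $R'$ differ only in label $l$, the booster behaves identically on them unless $l$ is observed. Costs lie in an interval of length one, so
\begin{equation}\label{eq:hidden}
\|c_R-c_{R'}\|_\infty\le\pi_l .
\end{equation}
For nonempty $R$, let $c'_R$ be $c_R$ with $\max_{a\in R}c_R[a]$ subtracted from every entry. Its entries lie in $[-1,0]$ on $R$ and in $[0,1]$ on $R^c$. We call $c_R\cdot(h-u^\gamma_R)=c'_R\cdot(h-u^\gamma_R)$ the learner's \emph{excess} in the round.

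We give three constructions under the hypotheses of Theorem~\ref{thm:lower}, which imply $S\ge18\log(e/\delta)$. In each of them, the learners satisfy both conditions of Definition~\ref{def:wlc}.

\begin{lemma}\label{lem:lb1}
An adversary can force expected loss at least $\frac{m^2}{16}\min\{T,\frac S{4k\gamma}\}$.
\end{lemma}

\begin{proof}
The sets $R_t$ are independent uniform subsets of $[m]$. For the first $\lfloor S/(2k\gamma)\rfloor\ge S/(4k\gamma)$ rounds, all learners predict the uniform distribution. Afterwards they predict $u^\gamma_{R_t}$, reading $R_t$ from $x_t$, and have zero excess. In each early round the ranking is independent of $R_t$, so its expected loss is $\frac14\binom m2\ge m^2/16$.

It remains to bound the excess in an early round. Let $a\in R$ and $b\notin R$, and obtain $R'$ by exchanging them. Feasibility gives $c_{R'}[b]\le c_{R'}[a]$. Applying \eqref{eq:hidden} twice gives $c_R[b]-c_R[a]\le2(\pi_a+\pi_b)$. The excess therefore equals
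\[
\frac\gamma m\sum_{a\in R}\sum_{b\notin R}\big(c_R[b]-c_R[a]\big)\le2\gamma\sum_l\pi_l=2k\gamma .
\]
Its total never exceeds $S$.
\end{proof}

\begin{lemma}\label{lem:lb2}
Let $B=S/(24\gamma)$. If $d\ge2$ and $T\ge4B/d$, an adversary can force expected loss at least $d^{3/2}\sqrt{BT}/50$.
\end{lemma}

\begin{proof}
Fix a set $Q$ of $g=\max\{2,\lfloor d/2\rfloor\}$ labels, and let $P=Q^c$. Since $m\ge d+1\ge3$,
\[
|P|\ge m/3,\qquad g\ge2d/5,\qquad|P|-k+1=d-g+1\ge d/2 .
\]
All learners always predict $u^{3\gamma}_P$. The adversary plays $R_t=P\cup G_t$, where $G_t\subseteq Q$ is a set of \emph{planted} labels. A round is \emph{active} if fewer than $B$ planted labels have been observed in earlier rounds. In an active round, each label of $Q$ is planted independently with probability $q=\sqrt{B/(dT)}\le\frac12$. In other rounds $G_t=\emptyset$.

We first check the weak learning conditions. Let $R=P\cup G$ and $\theta=(3|P|-|R|)/m\in[0,2]$. The vector $u^{3\gamma}_P-u^\gamma_R$ equals $\gamma(2-\theta)\ge0$ on $P$, equals $-\gamma\theta\le0$ on $R^c$, and equals $-\gamma(1+\theta)$ on $G$. By the signs of $c'_R$, the excess is at most $3\gamma\sum_{l\in G}|c'_R[l]|$.

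For $l\in G$ and any other $a\in R$, feasibility gives $c_{R\setminus\{l\}}[a]\le c_{R\setminus\{l\}}[l]$. So \eqref{eq:hidden} gives $|c'_R[l]|\le2\pi_l$. The excess in round $t$ is thus at most $6\gamma\nu_t$, where $\nu_t=\sum_{l\in G_t}\pi_l$.

Now $\nu_t$ is the conditional mean of the number $Z_t\le m$ of planted labels observed in round $t$, and $\sum_tZ_t\le B+m$ always. So the expected total excess is at most $6\gamma(B+m)\le S/4+2\le S$. Since $e^{-y}\le1-y/2$ on $[0,1]$, \eqref{eq:mart} applies to $Y_t=(\nu_t/2-Z_t)/m$. With probability at least $1-\delta$, the total excess is then at most
\[
12\gamma\big(B+m\log(e/\delta)\big)\le S/2+4\log(e/\delta)\le S .
\]

We turn to the loss. In an active round, the ranking is independent of $G_t$ given the past. Pairs inside $Q$ contribute $\binom g2q(1-q)\ge qd^2/50$ to the expected loss. Suppose the ranking has $j\ge1$ labels of $Q$ among its first $k$. Each of them precedes at least $|P|-k+1\ge d/2$ labels of $P$ and is irrelevant with probability at least $\frac12$. They contribute a further $jd/4$ or more, while the conditional mean of $Z_t$ is $qj$. If $T_a$ is the number of active rounds, it follows that
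\[
\E\sum_t\Rank(\rt_t,R_t)\ge\E\Big[\frac{qd^2}{50}\,T_a+\frac d{4q}\sum_tZ_t\Big].
\]
In every outcome, either $T_a=T$ or $\sum_tZ_t\ge B$. The right side is therefore at least
\[
\min\Big\{\frac{qd^2T}{50},\frac{dB}{4q}\Big\}=\frac{d^{3/2}\sqrt{BT}}{50}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:lb3}
An adversary can force expected loss at least $\frac{m^2}{18}e^{-4Nm\gamma^2}T$.
\end{lemma}

\begin{proof}
The sets $R_t$ are independent and uniform among the sets of size $r=\lfloor m/2\rfloor\in[m/3,m/2]$. Each learner independently predicts $e_l$ with $l\sim u^{2\gamma}_{R_t}$.

Fix a learner and a round. Condition on the past, on $R=R_t$, on the other predictions and on the preliminary coins. By admissibility this fixes $c'_R$, while the learner's label still has law $u^{2\gamma}_R$. The excess has mean
\[
c'_R\cdot(u^{2\gamma}_R-u^\gamma_R)=\gamma\Big(\big(1-\tfrac rm\big)c'_R(R)-\tfrac rm\,c'_R(R^c)\Big)\le-\frac\gamma3\|c'_R\|_1 .
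\]
It differs from its mean by at most $1$. Its variance is at most $2\|c'_R\|_1/m$, because the entries of $u^{2\gamma}_R$ are at most $2/m$. Let $\eta=m\gamma/6\le1$. From $e^y\le1+y+y^2$ on $[-1,1]$,
\[
\E e^{\eta\cdot\text{excess}}\le\exp\Big(\Big(\frac{2\eta^2}m-\frac{\eta\gamma}3\Big)\|c'_R\|_1\Big)=1 .
\]
Since $S\ge\log(1/\delta)/\eta$, both weak learning conditions follow from \eqref{eq:mart}.

For the loss, fix two labels $a$ and $b$. Condition on exactly one of them being relevant, and on the relevance of all other labels. Two equally likely hypotheses remain. The laws of a single vote under them differ by exchanging two masses $x$ and $x+2\gamma$, where $x=(1-2\gamma r)/m\ge2/(3m)$. Their Hellinger affinity is
\[
1-\big(\sqrt{x+2\gamma}-\sqrt x\big)^2\ge1-\frac{\gamma^2}x\ge1-\frac32m\gamma^2\ge e^{-2m\gamma^2},
\]
where the last step uses $\frac32m\gamma^2\le\frac1{12}$. Let $\mathsf P_0$ and $\mathsf P_1$ be the two laws of all $N$ votes. By the Cauchy--Schwarz inequality, the booster misorders $a$ and $b$ with conditional probability at least
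\[
\frac12\sum\min\{\mathsf P_0,\mathsf P_1\}\ge\frac14\Big(\sum\sqrt{\mathsf P_0\mathsf P_1}\Big)^2\ge\frac14e^{-4Nm\gamma^2}.
\]
There are always $r(m-r)\ge2m^2/9$ pairs with exactly one relevant label. Summing over pairs and rounds proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $A_1$, $A_2$ and $A_3$ be the three summands in the theorem, in order. Lemma~\ref{lem:lb3} gives a lower bound of order $A_1$, and Lemma~\ref{lem:lb1} gives one of order $\min\{m^2T,A_3\}$.

Let $B=S/(24\gamma)$. If $d\le1$, then $A_2=0$. If $d\ge2$ and $T\ge4B/d$, then Lemma~\ref{lem:lb2} gives a lower bound of order $A_2$. In the remaining case,
\[
A_2\le d^{3/2}\sqrt{24BT}\le10dB\le mS/\gamma\le A_3 .
\]
In every case, the largest of the available lower bounds is at least a universal constant times $\min\{m^2T,\,A_1+A_2+A_3\}$.
\end{proof}

\end{document}
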